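# MINIMAX ERROR OF RANDOM NON-ADAPTIVE OPTIMIZATION ALGORITHMS FOR DIFFUSIONS WITH UNKNOWN DRIFT

Claude

*Autonomous unpublished manuscript*

**Abstract**

The minimum over $[0,1]$ of a one-dimensional, time-homogeneous diffusion is approximated by the least of its values at the two endpoints and at $n$ independent, identically distributed times. We consider all diffusions with Lipschitz coefficients and diffusion coefficient in $(0,1]$, with no common bound on the drift or the Lipschitz constants. We show that uniform sampling has mean error at most $12/\sqrt n$ throughout this class. For the best sampling density, the largest mean error over the class is asymptotic to $c_*/\sqrt{2n}$, where $c_*$ is the value of an explicit variational problem. We prove that $1/\sqrt2<c_*/\sqrt2\le 3/4$. Thus the rate found by Calvin and Glynn for a fixed diffusion holds uniformly in the drift, but no choice of sampling densities attains their constant $1/\sqrt2$ uniformly.

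*Key words and phrases.* Global optimization, minimax error, diffusion processes, excursion theory.

## 1 Introduction

This paper asks how well the global minimum of a one-dimensional diffusion can be approximated by random sampling when nothing is known about the drift. Average-case analysis usually fixes a probability model for the objective function and lets the number $n$ of observations grow. We allow the model to be chosen after $n$ and the algorithm, in order to learn how much of the fixed-model theory survives.

For Brownian motion, Ritter [9] proved that $n^{-1/2}$ is the best order of the mean error of a non-adaptive algorithm. Asmussen et al. [2] found the limit law of the error for a uniform grid, and Al-Mharmah and Calvin [1] found the best density for random sampling. Calvin and Glynn [4] extended the theory to diffusions. They showed that, for unit diffusion coefficient and uniform random sampling, $\sqrt n$ times the error converges to a law with distribution function $\tanh^2(\sqrt2z)$ and mean $1/\sqrt2$. Later limit theorems at the extremum are due to Ivanovs [6] and Bisewski and Ivanovs [3] for Lévy processes, and to Thøstesen [10] for diffusions with locally bounded drift.

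All of these results concern a fixed process. The drift disappears from the diffusion limits because a fixed drift is negligible over times of order $1/n$. That argument says nothing about drifts of size $\sqrt n$ or more, and we know of no earlier bound on the error that is uniform over all drifts.

Our purpose is to give such a bound and to find the best constant. Let $\mathcal D$ be the class of time-homogeneous diffusions with Lipschitz coefficients and $0<\sigma\le1$. Let $\Delta_n$ be the error when the path is observed at $0$, at $1$, and at $n$ independent times with density $h$. We prove that for uniform $h$,
$$P(\sqrt n\,\Delta_n>z)\le 6e^{-z/\sqrt{18}}\qquad\text{for all } n\ge1,\ z>0,\ X\in\mathcal D .$$
Our main result is that
$$\lim_{n\to\infty}\sqrt n\,\inf_h\sup_{X\in\mathcal D}E\Delta_n=\frac1{\sqrt2}\,\sup_\delta\int_0^\infty e^{-w}\,\frac{\sinh\delta(w)}{\delta(w)}\sqrt{1-\delta'(w)^2}\,dw,$$
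where $\delta$ ranges over the non-negative 1-Lipschitz functions with $\delta(0)=0$. The choice $\delta=0$ gives the constant $1/\sqrt2$ of [4], but it is not a maximizer. The limit is strictly larger than $1/\sqrt2$ and at most $3/4$. The diffusions that approach it spend almost all of their time in a narrow well and occasionally leave it downwards.

The endpoints must be observed, since otherwise a large constant drift makes the error as large as we please. Time homogeneity is also needed, since a time-dependent drift can produce a deep, narrow dip. The bound holds because a time-homogeneous drift that speeds the descent through an interval also obstructs the return. Jacka and Hernández-Hernández [7] study this trade-off for the mean commute time across an interval.

Throughout, "minimax" refers to the algorithms just described, with $h$ allowed to depend on $n$. We make no claim about deterministic or dependent observation times.

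Section 2 fixes notation and recalls the excursion theory that we use. Section 3 proves a drift-free bound for the time spent near the minimum. The error bounds and the minimax theorem are in Section 4.

## 2 Notation and Background

Let $\mathcal D$ be the class of diffusions $X$ on $\mathbb R$ with generator
$$\mathcal A=\tfrac12\sigma^2(x)\frac{d^2}{dx^2}+b(x)\frac d{dx},$$
where $b$ and $\sigma$ are Lipschitz and $0<\sigma\le1$. The class is invariant under translation and Brownian scaling. We take $X(0)=0$, and write $P_v,E_v$ when the starting point is $v$.

In proving upper bounds we assume that $b=0$ and $\sigma=1$ outside a compact set, so that $X$ is recurrent. This loses nothing: changing the coefficients outside $[-N,N]$ does not affect $X$ before it leaves that interval, and our bounds pass to the limit $N\to\infty$ by Fatou's lemma.

Let $S$ be the scale function and $m=2/(\sigma^2S')$ the speed density. Write $g^+=g'/S'$, so that $\mathcal Ag=(g^+)'/m$. The bound on $\sigma$ enters only through
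$$mS'\ge2. \tag{1}$$
Let $\tau_y$ be the hitting time of $y$, and let $L^y(t)$ be the local time, normalized as occupation density with respect to $m(y)\,dy$. Put
$$\Gamma_u(t)=\int_0^t1\{X(s)\le u\}\,ds,\qquad \Gamma_u=\Gamma_u(1),\qquad M=\min_{0\le t\le1}X(t).$$

Fix $\lambda>0$ and set $\kappa=\sqrt{2\lambda}$. Let $g_1$ and $g_2$ be the positive increasing and decreasing solutions of $\mathcal Ag=\lambda g$. Then $E_ve^{-\lambda\tau_y}$ equals $g_1(v)/g_1(y)$ for $v\le y$ and $g_2(v)/g_2(y)$ for $v\ge y$. The Green function with respect to the speed measure is a constant multiple of $g_1(v\wedge y)g_2(v\vee y)$; see Itô and McKean [5], Chapter 4. Near $-\infty$, $g_1(x)$ is a multiple of $e^{\kappa x}$. Define
$$B=g_1^+/g_1,\qquad G(y,x)=S(x)-S(y)+1/B(y)\quad(y\le x).$$
Then
$$B'=\lambda m-S'B^2,\qquad \frac{\partial}{\partial y}G(y,x)=-\frac{\lambda m(y)}{B(y)^2},\qquad B(x)G(y,x)\ge1. \tag{2}$$
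Given an interval $[y,x]$, let $\varphi$ and $\psi$ be the solutions of $\mathcal Ag=\lambda g$ with
$$\varphi(y)=1,\quad\varphi^+(y)=0,\qquad \psi(y)=0,\quad\psi^+(y)=1 .$$

We recall some excursion theory; see [5], Chapter 6, and Pitman and Yor [8]. The excursions above and below a level $x$, indexed by $L^x$, form independent Poisson processes, independent of the path before $\tau_x$. Let $\nu_x$ be the characteristic measure of the excursions below $x$. Suppose that $X$ is killed below $x$, according to an additive functional or on hitting a level. Then the $\nu_x$-measure of the killed excursions is the left scale derivative at $x$ of $v\mapsto P_v(\text{survival until }\tau_x)$. For $y<x$ and $\beta>0$ this gives the following formulas, in which functionals are evaluated over the whole excursion:
$$\nu_x(\tau_y<\infty)=\frac1{S(x)-S(y)},\qquad \nu_x\big(1-e^{-\beta L^y}\big)=\frac1{S(x)-S(y)+1/\beta}, \tag{3}$$
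$$\nu_x\big(1-e^{-\lambda\Gamma_y}\big)=\frac1{G(y,x)},\qquad \nu_x\big(1-e^{-\lambda\Gamma_x}1\{\tau_y=\infty\}\big)=\frac{\psi^+(x)}{\psi(x)}. \tag{4}$$
The first formula in (4) also holds for $y=x$.

The next lemma says that an interval cannot be easy to cross in both directions. It is a Laplace transform analogue of the lower bound on the mean commute time; compare [7].

**Lemma 1** *If $d=x-y>0$, then*
$$(\varphi(x)-1)(\psi^+(x)-1)\ge(\cosh\kappa d-1)^2 .$$

**Proof:** Successive approximation gives
$$\varphi(x)-1=\sum_{k\ge1}\lambda^k\int_{y<v_1<\dots<v_{2k}<x}m(v_1)S'(v_2)\cdots m(v_{2k-1})S'(v_{2k})\,dv .$$
The series for $\psi^+(x)-1$ is the same with $m$ and $S'$ interchanged. By the Cauchy–Schwarz inequality and (1), the geometric mean of the two series is at least $\sum_{k\ge1}(2\lambda)^kd^{2k}/(2k)!=\cosh\kappa d-1$. ∎

## 3 Occupation Times Near the Minimum

In this section we show that, uniformly over $\mathcal D$, the path is unlikely to have a deep and narrow dip. We bound the probability of a dip across one interval of levels by the increment of a bounded monotone function, and then sum over intervals.

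**Lemma 2** *Let $d,\varepsilon>0$ and $y_j=-jd$ for $j\in\mathbb Z$. Consider the event that, for some $j$ with $y_j\le v$, the process visits $y_{j+1}$ and afterwards $y_j$ by time $\varepsilon$. Its $P_v$-probability is at most $e^{\lambda\varepsilon}(\cosh\kappa d-1)^{-2}$.*

**Proof:** Put $F_j=E_ve^{-\lambda\tau_{y_j}}$ and take $[y,x]=[y_{j+1},y_j]$. We have $g_1/g_1(y)=\varphi+B(y)\psi\ge\varphi$. The $j$th event therefore has probability at most $e^{\lambda\varepsilon}F_{j+1}/\varphi(x)$.

The Wronskian $\psi^+g_2-\psi g_2^+$ equals $g_2(y)$, so $F_j/F_{j+1}=g_2(y)/g_2(x)\ge\psi^+(x)$. By Lemma 1,
$$\frac{F_{j+1}}{\varphi(x)}\le\frac{F_j-F_{j+1}}{\varphi(x)(\psi^+(x)-1)}\le\frac{F_j-F_{j+1}}{(\cosh\kappa d-1)^2}.$$
Summing over $j$ gives the result. ∎

The excursions below a level that occur before a fixed time do not form a Poisson process. To recover that property we count only the time spent above the level, a device familiar from the excursion approach to the Ray–Knight theorems (Walsh [11]). Fix $t_0\in[0,1)$, and for $x\le0$ define
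$$T_x=\inf\{t:t-\Gamma_x(t)>t_0\},\qquad \ell_x=L^x(T_x),\qquad Z_x=B(x)\ell_x,\qquad K(x)=Ee^{-Z_x}.$$
Clearly
$$t_0\le T_y\le T_x\ \text{ for } y\le x,\qquad\text{and}\qquad T_x\le1\ \text{ if }\ \Gamma_x<1-t_0. \tag{5}$$
The variable $\ell_x$ is determined by $\tau_x$ and the excursions above $x$. Hence, given $\ell_x$, the excursions below $x$ made before $T_x$ form a Poisson process with mean measure $\ell_x\nu_x$. Since $\ell_y\le L^y(T_x)$ for $y<x$, (3) yields
$$Ee^{-\beta\ell_y}\ge E\exp\Big(-\frac{\ell_x}{S(x)-S(y)+1/\beta}\Big). \tag{6}$$
In particular,
$$K(y)\ge Ee^{-\ell_x/G(y,x)}\ge K(x). \tag{7}$$

**Lemma 3** *If $y<x\le0$ and $d=x-y>1/\kappa$, then*
$$E\big[e^{-\lambda\Gamma_x(T_x)};\ \tau_y\le T_x\big]\le\frac{K(y)-K(x)}{2(\cosh(\kappa d-1)-1)}.$$

**Proof:** Put $\overline B=\psi^+(x)/\psi(x)$ and $\underline B=1/G(y,x)$. By (4), the left side equals
$$E\big[e^{-\ell_xB(x)}-e^{-\ell_x\overline B}\big]\le(\overline B-B(x))\,E[\ell_xe^{-Z_x}].$$
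By (7), $K(y)-K(x)\ge(B(x)-\underline B)\,E[\ell_xe^{-Z_x}]$. It remains to compare the two coefficients.

Normalize $g_1(y)=1$ and put $s(v)=S(v)-S(y)$. The Wronskian of $\psi$ and $g_1$ is $1$, so
$$\overline B-B(x)=\frac1{\psi(x)g_1(x)}.$$
The function $g_1^+(v)G(y,v)-g_1(v)$ vanishes at $y$ and has derivative $\lambda m(v)g_1(v)G(y,v)$. Hence
$$\frac{B(x)-\underline B}{\overline B-B(x)}=\frac{\psi(x)}{G(y,x)}\,\lambda\int_y^xm(v)g_1(v)G(y,v)\,dv\ \ge\ \lambda\int_y^xm\varphi s\,dv .$$
Here we used $\psi(x)\ge s(x)$, $g_1\ge\varphi$ and $G(y,v)/G(y,x)\ge s(v)/s(x)$.

Split the last integral at $z=x-1/\kappa$. Since $(\psi/\varphi)^+=\varphi^{-2}\le1$, we have $\varphi s\ge\psi$, and so
$$\lambda\int_y^zm\varphi s\,dv\ge\psi^+(z)-1.$$
Since $\varphi$ is a convex function of $S$, we have $\varphi(v)\ge(\varphi(z)-1)s(v)/s(z)$ for $v\ge z$. Also, by (1) and the Cauchy–Schwarz inequality,
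$$\lambda\int_z^xms^2\,dv\ge\kappa^2\int_z^x\frac{s^2}{S'}\,dv\ge\Big(\int_z^x\frac{S'}{s^2}\,dv\Big)^{-1}\ge s(z).$$
Therefore $\lambda\int_z^xm\varphi s\,dv\ge\varphi(z)-1$. By Lemma 1 applied to $[y,z]$, the two parts add up to at least $2(\cosh(\kappa d-1)-1)$. ∎

For $\varepsilon>0$ let $Q(\varepsilon)$ be the length of the interval
$$\{u:\ M<u<X(0)\wedge X(1),\ \Gamma_u<\varepsilon\}. \tag{8}$$

**Theorem 4** *For every $X\in\mathcal D$ and all $\varepsilon,z>0$,*
$$P(Q(\varepsilon)>z)\le5e^{-z^2/(18\varepsilon)}.$$
*In particular, $EQ(\varepsilon)^2\le90\,\varepsilon$.*

**Proof:** Since $Q(\varepsilon)=Q(1)$ for $\varepsilon>1$, we may assume $\varepsilon\le1$. We may also assume that $a=z^2/(18\varepsilon)$ exceeds $\log5$. Take $t_0=1-\varepsilon$, $d=z/3$ and $\kappa=d/\varepsilon$, so that $\lambda\varepsilon=a$ and $\kappa d=2a$. Put $y_j=-jd$.

If $Q(\varepsilon)>z$, the interval (8) contains three points $y_{j+2}<y_{j+1}<y_j$. There are two cases.

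Suppose that $\tau_{y_{j+1}}\le t_0$. By (5), $\tau_{y_{j+1}}\le T_{y_j}$ and $\Gamma_{y_j}(T_{y_j})<\varepsilon$. By Markov's inequality and Lemma 3, the probability that this happens for some $j$ is at most $e^a/(2(\cosh(2a-1)-1))$.

Suppose instead that $\tau_{y_{j+1}}>t_0$. Then $X(t_0)>y_{j+1}$, and during $[t_0,1]$ the process visits $y_{j+2}$ and afterwards $y_{j+1}$. Lemma 2 applies, by the Markov property at $t_0$.

Adding the two bounds and using $e^{2a}>25$, we get
$$P(Q(\varepsilon)>z)\le e^a\left[\frac{e^{1-2a}}{(1-e^{1-2a})^2}+\frac{4e^{-4a}}{(1-e^{-2a})^4}\right]\le5e^{-a}.\qquad ∎$$

## 4 Minimax Approximation of the Minimum

Let $t_1,\dots,t_n$ be independent of each other and of $X$, with density $h$ on $[0,1]$. Put
$$M_n=\min\{X(0),X(1),X(t_1),\dots,X(t_n)\},\qquad\Delta_n=M_n-M .$$
We begin with a bound that holds for every $n$.

**Theorem 5** *Suppose that $h\ge h_0>0$. For every $X\in\mathcal D$, $n\ge1$ and $z>0$,*
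$$P\big(\sqrt{h_0n}\,\Delta_n>z\big)\le6e^{-z/\sqrt{18}},\qquad E\Delta_n\le\frac{12}{\sqrt{h_0n}}.$$

**Proof:** Suppose that $\Delta_n>z$ and $Q(\varepsilon)\le z$. Then $M+z<X(0)\wedge X(1)$, so $\Gamma_{M+z}\ge\varepsilon$. Moreover, no $t_i$ lies in the set $\{t:X(t)\le M+z\}$. Conditioning on $X$ gives
$$P(\Delta_n>z)\le5e^{-z^2/(18\varepsilon)}+e^{-h_0n\varepsilon}.$$
The choice $\varepsilon=z/\sqrt{18h_0n}$ proves the first bound. The second follows by integration, since $\sqrt{18}\,(1+\log6)<12$. ∎

Since $\Delta_0=Q(1)$, Theorems 4 and 5 give, for uniform $h$,
$$E\Delta_n\le17/\sqrt{n+1},\qquad n\ge0. \tag{9}$$

For fixed $X\in\mathcal D$ and $h=1$, Theorem 9 of [4] states that $\sqrt n\Delta_n$ converges in law to $\sigma(M)$ times an independent variable with distribution function $\tanh^2(\sqrt2z)$. (The endpoint observations do not affect this limit.) Theorem 5 supplies uniform integrability, so
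$$\sup_{X\in\mathcal D}\ \lim_{n\to\infty}\sqrt n\,E\Delta_n=\frac1{\sqrt2}\qquad(h=1). \tag{10}$$

We now take the supremum before the limit. Let $f(\delta)=\delta^{-1}\sinh\delta$, with $f(0)=1$, and define
$$J(\delta)=\int_0^\infty e^{-w}f(\delta(w))\sqrt{1-\delta'(w)^2}\,dw,\qquad c_*=\sup_\delta J(\delta).$$
The supremum is over the 1-Lipschitz functions $\delta:[0,\infty)\to[0,\infty)$ with $\delta(0)=0$.

**Lemma 6** $1<c_*\le3/(2\sqrt2)$.

**Proof:** Let $\chi(w)=e^{w/2}\sin(w/4)$ on $[0,4\pi]$ and $\chi=0$ afterwards. In the variable $e^{-w}$, this is a standard test function for the sharpness of Hardy's inequality. We have $\int e^{-w}\chi^2=2\pi$ and $\int e^{-w}\chi'^2=2\pi(\frac14+\frac1{16})$. Therefore
$$J(\varepsilon\chi)=1+\varepsilon^2\int_0^\infty e^{-w}\Big(\frac{\chi^2}6-\frac{\chi'^2}2\Big)dw+O(\varepsilon^4)=1+\frac{\pi}{48}\,\varepsilon^2+O(\varepsilon^4),$$
and $c_*>1$.

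For the upper bound put $\omega(\delta)=\frac12\log(2+4\delta)$ and $U=f\cosh\omega$. With $x=2\delta$,
$$\frac{f'}f=1-\frac2x+\frac2{e^x-1}\le\frac{x(1+x)}{6+3x+x^2}\le\frac{x(1+2x)}{(1+x)(3+2x)}=(1-\omega')\tanh\omega .$$
The first inequality uses $e^x-1\ge x+x^2/2+x^3/6$, and the second reduces to $3+8x\le6+15x$. It follows that $0\le U'\le f\sinh\omega$, so $f^2+U'^2\le U^2$. By the Cauchy–Schwarz inequality, $f\sqrt{1-\delta'^2}+U'\delta'\le U$. The integrand of $J(\delta)$ is thus at most $-\frac d{dw}\big(e^{-w}U(\delta(w))\big)$, and $J(\delta)\le U(0)=3/(2\sqrt2)$. ∎

**Theorem 7** *With the infimum taken over all probability densities on $[0,1]$,*
$$\lim_{n\to\infty}\sqrt n\,\inf_h\sup_{X\in\mathcal D}E\Delta_n=\frac{c_*}{\sqrt2}\in\Big(\frac1{\sqrt2},\frac34\Big].$$
*The limit is unchanged if $X$ is required to have $\sigma\equiv1$. It is attained by the densities*
$$h_n(t)=1-n^{-1/4}+n^{1/4}\,1\{t\ge1-n^{-1/2}\}. \tag{11}$$

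The proof uses three lemmas. The first shows where $c_*$ comes from. For $y<x\le0$ put
$$V(y,x)=\int_y^xE\big[e^{-\lambda\Gamma_u(T_x)};\ \tau_u\le T_x\big]\,du .$$

**Lemma 8** *We have $\kappa V(y,x)\le c_*K(y)$ and*
$$\kappa V(y,x)\le c_*\big(K(y)-K(x)\big)+4E\big[\sqrt{Z_x}\,e^{-Z_x}\big].$$

**Proof:** Condition on $\ell_x=\ell$. We may assume $\ell>0$, since otherwise $\tau_u>T_x$ for all $u<x$. Define
$$p(u)=\frac\ell{S(x)-S(u)},\qquad q(u)=\frac\ell{G(u,x)}.$$
By (3) and (4), the conditional expectation of the quantity under the integral is $e^{-q(u)}-e^{-p(u)}$. By (2),
$$p'=\frac{p^2S'}\ell,\qquad q'=\frac{q^2\lambda m}{\ell B^2},\qquad p-q=\frac{pq}{\ell B}.$$
Thus $p'q'=\lambda mS'(p-q)^2$, and (1) gives
$$\kappa\int_y^x(e^{-q}-e^{-p})\,du\ \le\ I:=\int_y^x\frac{e^{-q}-e^{-p}}{p-q}\sqrt{p'q'}\,du, \tag{12}$$
with equality if $\sigma\equiv1$.

Put $\delta=(p-q)/2$ and $w=(p+q)/2-q(y)$. As $u$ goes from $y$ to $x$, $w$ increases from $w_0=(p(y)-q(y))/2$ to $\infty$. Since $p$ and $q$ both increase, $\delta$ is a 1-Lipschitz function of $w$, and $\delta(w_0)=w_0$. Extend it by $\delta(w)=w$ on $[0,w_0]$. Then
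$$I=e^{-q(y)}J(\delta)\le c_*e^{-q(y)}.$$
With (7), this proves the first bound.

The ratio in (12) equals $\int_0^1e^{-tp-(1-t)q}\,dt$, which is at most $1\wedge p^{-1}$. Also $q\le q(x)=Z_x$. By the Cauchy–Schwarz inequality,
$$I^2\le Z_x\int_0^\infty(1\wedge p^{-2})\,dp=2Z_x.$$
Combining the two estimates of $I$,
$$I\le c_*\big(e^{-q(y)}-e^{-Z_x}\big)+\min\big\{c_*e^{-Z_x},\sqrt{2Z_x}\big\}.$$
The minimum is at most $4\sqrt{Z_x}e^{-Z_x}$, as one sees by treating $Z_x\le1$ and $Z_x>1$ separately. Take expectations and use (7). ∎

The next lemma controls the remainder term in Lemma 8 on average over $x$.

**Lemma 9**
$$\int_{-\infty}^0E\big[\sqrt{Z_x}\,e^{-Z_x}\big]\frac{\lambda m(x)}{B(x)}\,dx\le\sqrt\pi .$$

**Proof:** For $\theta\ge1$ let $K_\theta(x)=Ee^{-\theta Z_x}$. Fix $x$ and put $D(y)=S(x)-S(y)+1/(\theta B(y))$. By (6), $K_\theta(y)\ge Ee^{-\ell_x/D(y)}$ for $y\le x$, with equality at $y=x$. By (2),
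$$D'=-(1-\theta^{-1})S'-\frac{\lambda m}{\theta B^2}\le-\frac{\lambda m}{\theta B^2}.$$
Hence $K_\theta$ is non-increasing and $(1/D)'(x)\ge\theta\lambda m(x)$. Fatou's lemma gives
$$\liminf_{y\uparrow x}\frac{K_\theta(y)-K_\theta(x)}{x-y}\ge\theta\lambda m(x)\,E\big[\ell_xe^{-\theta Z_x}\big].$$
Since $K_\theta$ is monotone with values in $[0,1]$,
$$\int_{-\infty}^0E\big[Z_xe^{-\theta Z_x}\big]\frac{\lambda m(x)}{B(x)}\,dx\le\frac1\theta .$$
Multiply by $(\pi(\theta-1))^{-1/2}$ and integrate over $\theta>1$. This turns $ze^{-\theta z}$ into $\sqrt ze^{-z}$, and $1/\theta$ into $\sqrt\pi$. ∎

The third lemma shows that the constant in Lemma 8 is approached by actual scale functions.

**Lemma 10** *Let $c<c_*$, $\lambda=1$ and $\sigma\equiv1$. There is a smooth scale function on $(-\infty,0]$, with $S(0)=0$, $S'>0$ and $S'$ constant near $-\infty$, such that*
$$\int_{-\infty}^0\big(e^{-1/G(u,0)}-e^{-1/|S(u)|}\big)\,du>\frac c{\sqrt2}. \tag{13}$$

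**Proof:** Choose $\delta$ and $0<w_0<w_1<\infty$ such that the part of $J(\delta)$ over $[w_0,w_1]$ exceeds $c$. Replace $\delta(w)$ by $(1-2\gamma)\delta(w)+\gamma w$ with $\gamma>0$ small, and then mollify. By dominated convergence, we may thus assume in addition that $\delta$ is smooth near $[w_0,w_1]$, with $0<\delta(w)<w$ and $|\delta'|<1$ there.

The curve
$$w\mapsto\Big(\frac1{w+\delta(w)},\ \frac1{w-\delta(w)}\Big),\qquad w_0\le w\le w_1,$$
is then the graph of a smooth function $F$ with $F'>0$ and $F(\xi)>\xi$. Extend $F$ smoothly to $[0,\infty)$, keeping these properties, so that $F(\xi)-\xi$ is constant for large $\xi$. Define $S$ by
$$S(u(\xi))=-\xi,\qquad u(\xi)=-\int_0^\xi\frac{\sqrt{F'(t)}}{\sqrt2\,(F(t)-t)}\,dt .$$

Regard $r=F(\xi)-\xi$ as a function of $u$. We have $S'^2F'=2r^2$ and $m=2/S'$, so
$$r'=S'-S'F'=S'-mr^2 .$$
By (2), $1/B$ satisfies the same equation. Near $-\infty$ both $r$ and $1/B$ equal $S'/\sqrt2$. Hence $r=1/B$ and $G(u(\xi),0)=F(\xi)$.

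It follows that the curve $(p,q)$ of Lemma 8, for $x=0$ and $\ell=1$, contains the arc $(w+\delta(w),w-\delta(w))$, $w_0\le w\le w_1$. Equality holds in (12), and (13) follows. ∎

**Proof of Theorem 7:** The bounds on $c_*$ are those of Lemma 6.

*Upper bound.* Use the density (11) with $n$ large, and put
$$\eta=n^{-1/2},\qquad t_0=1-\eta,\qquad\lambda=n-n^{3/4}.$$
All estimates below are uniform over $\mathcal D$.

Let $M'=\min_{t\le t_0}X(t)$. Let $\Delta'$ be the error made in approximating the minimum over $[t_0,1]$ from the values at $t_0$, at $1$, and at the $N$ observation times in that interval. Since $M'\le X(t_0)$,
$$\Delta_n\le(M_n-M')^++\Delta' .$$
Given $N$, those observation times are independent and uniform on $[t_0,1]$. Also $N$ is binomial with mean at least $n^{3/4}$, so $E(N+1)^{-1}\le n^{-3/4}$. The Markov property, scaling and (9) give
$$E\Delta'\le17\sqrt\eta\;E(N+1)^{-1/2}\le17n^{-5/8}. \tag{14}$$
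Since $nh_n\ge\lambda$,
$$E(M_n-M')^+\le E\int_{-\infty}^0e^{-\lambda\Gamma_u}\,1\{\tau_u\le t_0,\ X(1)>u\}\,du. \tag{15}$$

We divide the levels into blocks by means of
$$\rho(u)=\int_u^0\frac{\lambda m}B\,dx=\log\frac{g_1^+(0)}{g_1^+(u)},$$
which increases to $\infty$ as $u\downarrow-\infty$. Fix $R\ge1$. For $v\in(0,1]$, define $x_0=0$ and $\rho(x_j)=(j-1+v)R$ for $j\ge1$. Averaging over $v$ and using Lemma 9, we can choose $v$ so that
$$\sum_{j\ge1}E\big[\sqrt{Z_{x_j}}\,e^{-Z_{x_j}}\big]\le\sqrt\pi/R .$$

Call the block $(x_{j+1},x_j)$ good if $\Gamma_{x_j}<\eta$. For a good block, (5) gives $t_0\le T_{x_j}\le1$. The good blocks therefore contribute at most $\sum_jV(x_{j+1},x_j)$ to (15). We apply the first bound of Lemma 8 for $j=0$ and the second for $j\ge1$. The sum telescopes, and
$$\sum_{j\ge0}V(x_{j+1},x_j)\le\frac{c_*+4\sqrt\pi/R}{\sqrt{2\lambda}}. \tag{16}$$

The remaining blocks contribute at most $E[Y\sqrt\Pi\,]$, where
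$$Y=\int_M^{0\wedge X(1)}e^{-\lambda\Gamma_u/2}\,du,\qquad\Pi=\sum_{j\ge0}1\{\Gamma_{x_j}\ge\eta\}\,e^{-\lambda\Gamma_{x_{j+1}}}.$$
We have $Y=\int_0^\infty\frac\lambda2e^{-\lambda\varepsilon/2}Q(\varepsilon)\,d\varepsilon$, so Jensen's inequality and Theorem 4 give $EY^2\le180/\lambda$. This contribution is therefore $o(n^{-1/2})$ provided that $E\Pi\to0$ uniformly, which we now show.

Fix a block $(y,x)=(x_{j+1},x_j)$. Kill $X$ at rate $\lambda$ while it is below $y$, and let $\zeta$ be the total time spent below $x$ before killing. From any starting point, the mean time spent below $y$ is $1/\lambda$. By (4), the mean local time accumulated at a level $u\in(y,x)$ is at most $G(y,u)$. By (2),
$$\frac{\partial}{\partial u}\log\big(B(u)G(y,u)\big)=\frac{\lambda m}B-S'B+\frac{S'}{G(y,u)}\le\frac{\lambda m}B,$$
so $G(y,u)\le e^R/B(u)$ on the block. Hence the mean of $\zeta$ is at most $C_R/\lambda$ from every starting point, where $C_R=1+Re^R$. By Markov's inequality and repeated use of the strong Markov property, the probability that $\zeta\ge\eta/2$ is at most $2^{-\lfloor\lambda\eta/(4C_R)\rfloor}$. Applying this at the time when $\Gamma_x(\cdot)$ reaches $\eta/2$, we obtain
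$$E\Pi\le2^{-\lfloor\lambda\eta/(4C_R)\rfloor}\sum_{j\ge0}P(\Gamma_{x_j}\ge\eta/2).$$

For $u\le0$, the form of the Green function shows that $\int_0^\infty e^{-\lambda t}P(X(t)\le u)\,dt$ is proportional to $\lambda\int_{-\infty}^ug_1m\,dx=g_1^+(u)$. Its value at $u=0$ is at most $1/\lambda$. Hence $E\Gamma_u\le e^{\lambda-\rho(u)}/\lambda$. Once $\lambda\eta\ge2$, the last sum is therefore at most
$$\sum_{j\ge0}\big(1\wedge e^{\lambda-j+1}\big)\le\lambda+4 .$$
Since $\lambda\eta\sim\sqrt n$, it follows that $E\Pi\to0$ uniformly.

Together with (14)–(16), this gives
$$\limsup_{n\to\infty}\sqrt n\sup_{X\in\mathcal D}E\Delta_n\le\frac{c_*+4\sqrt\pi/R}{\sqrt2}.$$
Now let $R\to\infty$.

*Lower bound.* By Brownian scaling we may work on the time interval $[0,n]$, where the error corresponds to $\sqrt n\Delta_n$. Let $H$ be the rescaled sampling distribution. Fix $c<c_*$ and $a,\gamma>0$, and take $S$ from Lemma 10.

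We first consider a sticky process, and afterwards approximate it within $\mathcal D$. Put $\Theta=n/(1+\gamma)$. Let $X^*$ be the diffusion on $(-\infty,0]$, started at $0$, with scale $S$ and speed measure $m(u)\,du$ plus an atom of mass $\Theta$ at $0$. Its excursions from $0$, labelled by local time, form a Poisson process with characteristic measure $\nu_0$. The excursion with label $l$ starts at time $\Theta l$ plus the total duration of the excursions with smaller labels.

Let $\mathcal E$ be the unlabelled collection of the excursions whose labels lie in $[0,1]$. Let $\Lambda<\infty$ be their total duration, and let $\Gamma^*_u$ be the total time that they spend at or below $u<0$. The joint law of these variables does not depend on $n$ or $\gamma$. Let $A_u$ be the set of times at which $X^*$ is in one of these excursions and at or below $u$.

Given $\mathcal E$, the labels are independent and uniform on $[0,1]$. If all labels but one are fixed, the starting time of the remaining excursion is $\Theta$ times its label plus a non-decreasing function of that label. It therefore has a density bounded by $1/\Theta$. Summing over the excursions gives $P(t\in A_u\mid\mathcal E)\le\Gamma^*_u/\Theta$ for every $t$, and so $E[H(A_u)\mid\mathcal E]\le\Gamma_u^*/\Theta$. By Jensen's inequality,
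$$P(\text{no observation time lies in }A_u\mid\mathcal E)=E\big[(1-H(A_u))^n\mid\mathcal E\big]\ge(1-\Gamma^*_u/\Theta)_+^n .$$

Independently of all this, with probability $e^{-\gamma/|S(-a)|}$ no excursion with label in $(1,1+\gamma]$ reaches $-a$. Suppose that this happens and that $\Lambda\le n-\Theta$. Then the excursions in $\mathcal E$ are complete by time $\Theta+\Lambda\le n$. The local time at $n$ is at most $n/\Theta=1+\gamma$, so $X^*>-a$ on $[\Theta+\Lambda,n]$. Consequently a level $u<-a$ lies between the true and the observed minimum whenever $\Gamma_u^*>0$ and no observation time lies in $A_u$. The mean error for $X^*$ is thus at least
$$e^{-\gamma/|S(-a)|}\int_{-\infty}^{-a}E\Big[\Big(1-\frac{(1+\gamma)\Gamma^*_u}n\Big)_+^n;\ \Gamma^*_u>0,\ \Lambda\le\frac{\gamma n}{1+\gamma}\Big]\,du. \tag{17}$$

This bound does not involve $H$. Let $n\to\infty$, then $\gamma\downarrow0$, then $a\downarrow0$. By Fatou's lemma, the iterated lower limit of (17) is at least
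$$\int_{-\infty}^0E\big[e^{-\Gamma^*_u};\ \Gamma^*_u>0\big]\,du .$$
By (3) and (4) this is the integral in (13), which exceeds $c/\sqrt2$.

It remains to approximate $X^*$, with $n$ and $H$ fixed. For large $k$, extend $S'$ to a smooth positive function $s_k$ on $\mathbb R$, equal to an increasing exponential near $+\infty$, such that
$$\int_0^\infty\frac2{s_k}\,dx=\Theta,\qquad\int_{1/k}^\infty\frac2{s_k}\,dx\to0,\qquad\int_0^{1/k}s_k\,dx\to0 .$$
This is achieved by making $s_k$ very small on part of $(0,1/k)$ and letting it grow rapidly after $1/k$. Let $X_k$ start at $0$ and have $\sigma\equiv1$ and drift $-s_k'/(2s_k)$. This drift is smooth and constant near each end of the line, so $X_k\in\mathcal D$. In natural scale the speed measures of $X_k$ and $X^*$ agree on $(-\infty,0)$. On $[0,\infty)$ those of $X_k$ converge weakly to the atom $\Theta$ at $0$.

Realize all these processes, in natural scale, as time changes of one Brownian motion $W$ ([5], Chapter 5). Let $C_k(s)$ and $C(s)$ be the integrals of the local times of $W$ at time $s$ against the respective speed measures. Local time is bounded and continuous in the space variable, so $C_k(s)\to C(s)$ for every $s$. Also $C$ is continuous and tends to $\infty$. Hence, for each $t$, the sequence $C_k^{-1}(t)$ is bounded and its limit points lie in $\{s:C(s)=t\}$. That set is either a point or an interval on which $W\ge0$. It follows that, almost surely,
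$$X_k(t)\wedge0\to X^*(t)\ \text{ for every } t,\qquad\min_{[0,n]}X_k\to\min_{[0,n]}X^* .$$
Because $X_k(0)=0$ is observed, the error for $X_k$ converges almost surely to the error for $X^*$. By Fatou's lemma, the supremum over $k$ of the mean errors is at least (17). Letting $c\uparrow c_*$ completes the proof. ∎

The gap between (10) and Theorem 7 is absent from the memoryless version of the problem. There the constant of [4] is an upper bound for every drift and every sampling rate.

**Theorem 11** *Let $X\in\mathcal D$ be run until an independent exponential time of rate $\alpha>0$. Suppose that it is observed at both endpoints and at the points of an independent Poisson process of rate $\lambda$. Then the mean difference between the observed and the true minimum is at most $1/\sqrt{2(\alpha+\lambda)}$. For Brownian motion, the ratio of the mean difference to this bound tends to $1$ as $\lambda/\alpha\to\infty$.*

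**Proof:** Put $\mu=\alpha+\lambda$. Let $A=-g_2^+/g_2$ be formed with parameter $\alpha$, and $B$ with parameter $\mu$. Then $A'=S'A^2-\alpha m$ and $B'=\mu m-S'B^2$.

For $u<0$, the true minimum has distribution function $F(u)=g_2(0)/g_2(u)$. After $\tau_u$, excursions above $u$ that contain the terminal time occur at rate $A(u)$ in local time. Excursions below $u$ that contain the terminal time or an observation occur at rate $B(u)$. The observed minimum therefore has distribution function $\widehat F=FB/(A+B)$ on $(-\infty,0)$. Differentiation gives
$$F'=S'AF,\qquad\widehat F'=\frac{mF(\mu A+\alpha B)}{(A+B)^2}.$$
By (1), $F'\widehat F'\ge2\mu(F-\widehat F)^2$. The mean error is thus
$$\int_{-\infty}^0(F-\widehat F)\,du\le\frac1{\sqrt{2\mu}}\int_{-\infty}^0\sqrt{F'\widehat F'}\,du\le\frac1{\sqrt{2\mu}}.$$
For Brownian motion the left side equals $1/(\sqrt{2\alpha}+\sqrt{2\mu})$. ∎

We close by comparing the constants. Against each fixed diffusion with $\sigma\equiv1$, uniform random sampling has limiting normalized mean error $1/\sqrt2\approx0.7071$. By Theorem 7, allowing the drift to be chosen after $n$ and the sampling density raises the attainable constant strictly, but not beyond $0.75$.

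The true increase appears to be much smaller. A rough numerical solution of $U^2=f^2+U'^2$, the case of equality in the proof of Lemma 6, suggests $c_*/\sqrt2\approx0.7077$. This figure is not proved and is not used above.

For the uniform grid, the limit law for a fixed diffusion with $\sigma\equiv1$ has mean $-\zeta(1/2)/\sqrt{2\pi}\approx0.5826$, where $\zeta$ now denotes Riemann's zeta function [2, 4]. Our method does not cover grids, because the chance that a grid misses a set of times is not controlled by the Lebesgue measure of the set. Their worst-case error over $\mathcal D$ is left open.
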